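\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Failure of concentration for negatively associated sampling designs of fixed size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that negative association (NA) does not imply a law of large numbers for Lipschitz statistics of a sample, even when the sample size is fixed and the inclusion probabilities are equal. For every large $n$, and on a population much larger than $n$, we construct exponentially many sampling designs of fixed size $n$ which concentrate on families of samples at mutual distance of order $n$, and all of whose mixtures are NA. A $1$-Lipschitz statistic can thus have a variance of order $n^2$, against $O(n)$ under conditional negative association. Once divided by a fixed multiple of $n$, it can have any limit distribution on $[0,1]$. The construction also gives NA designs of random size on $N$ units with a $1$-Lipschitz statistic of variance of order $N^2$, so that the bounded difference inequality conjectured by Mossel fails by the largest possible order.
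\end{abstract}

\section{Introduction} \label{sec:intro}

In this paper we ask whether the exponential inequalities known for negatively associated (NA) sampling designs extend from Horvitz-Thompson estimators to nonlinear statistics. The largest error in a family of estimators is a typical example, and is the quantity behind simultaneous confidence intervals. For a single estimator, NA gives a Bernstein inequality \citep{ber:cle:19}. For designs of fixed size $n$ which are conditionally negatively associated (CNA), \citet{cha:ger:20} obtain another inequality from a martingale with one step per draw. For the same designs, every Lipschitz statistic has Gaussian tails at the scale $\sqrt{n}$, whatever the population size $N$ \citep{pem:14}.

Whether conditioning is needed for Lipschitz statistics is a question with some history. Mossel asked whether the bounded difference inequality holds, at the scale $\sqrt{N}$, for all NA vectors of $N$ binary variables \citep[Conjecture 1.2]{pem:14}. A positive answer is stated by \citet{far:08} and quoted by \citet{cha:ger:20}, but \citet{pem:14} point out that its proof is not correct. \citet{gar:von:18}, correcting an argument of \citet{dub:ran:98}, prove the inequality under negative regression and leave the NA case open. Designs of fixed size are the case of main interest in survey sampling, and also the most constrained one. Indeed, for an NA design of fixed size, learning whether one unit is selected moves the rest of the sample by a single unit under a suitable coupling. Variables with a large influence, which are the main difficulty in \citet{gar:von:18}, are therefore ruled out.

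Our main result is that concentration fails nevertheless, and at the largest possible order. For every large $n$, we construct exponentially many designs of fixed size $n$ and with equal inclusion probabilities, such that samples from two different designs differ by at least $cn$ units with high probability, where $c>0$ is an absolute constant, while every mixture of these designs is NA. In this result the population is much larger than the sample. As a by-product, and if the sample size is allowed to be random, we obtain NA designs on $N$ units for which a $1$-Lipschitz statistic has fluctuations of order $N$.

The designs are stratified simple random sampling with a random allocation. A hidden label is written into the stratum sample sizes by means of an error-correcting code. It can still be read after a small proportion of the sample has been altered, but it cannot be read from each of two disjoint sets of strata. To prove the NA property we consider two samples with some draws in common, and make them independent in small steps. Releasing a common draw gives a non-negative gain, which is minus the covariance of two increments of the draw by draw martingale. An identity for Vandermonde determinants shows that these gains pay for the dependence created by the label.

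Several ingredients are borrowed. The code is a low-density parity-check code \citep{gal:62} which is intersecting in the sense of \citet{coh:lem:85}, and hiding a label in a random coset is the device of \citet{oza:wyn:84}. The transfers of mass that we use to compare joint distributions are in the spirit of \citet{tch:80}.

The paper has the following structure. Section \ref{sec:prel} fixes the notation and reduces the problem to sampling with replacement (Theorem \ref{theo:lift}). Section \ref{sec:fixed} contains the main result (Theorem \ref{theo:main}), the construction (Theorem \ref{theo:alloc}), a comparison with the CNA case and two applications. Designs of random size are treated in Section \ref{sec:random}, and Section \ref{sec:conc} concludes. Proofs are deferred to the appendix.

\section{Preliminaries} \label{sec:prel}

\subsection{Set-up and notation}

Let $U$ be a population of $N$ units, in which a sample $S$ is drawn from a design $p(\cdot)$. We identify $S$ with its vector of membership indicators $I_U=(I_k,\,k\in U)$, and write $\pi_k=Pr(k\in S)$. The design has fixed size $n$ if $|S|=n$ almost surely. For a variable $y$ with total $t_y=\sum_{k\in U}y_k$, the Horvitz-Thompson (HT) estimator is $\hat t_{y\pi}=\sum_{k\in S}y_k/\pi_k$.

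The distance $\mathrm{dist}(s,s')$ between two samples is the number of units which belong to exactly one of them. A statistic $f$ is $1$-Lipschitz if $|f(s)-f(s')|\leq \mathrm{dist}(s,s')$ for all $s,s'$.

A random vector $(Y_k,\,k\in U)$ is NA if
\begin{equation} \label{eq:NA}
Cov\big[f(Y_k,\,k\in A),\,g(Y_k,\,k\in B)\big]\leq 0
\end{equation}
for all disjoint $A,B\subset U$ and all non-decreasing $f,g$. There is no loss in assuming that $A\cup B=U$. Independent NA vectors are jointly NA, and non-decreasing functions of disjoint sets of coordinates of an NA vector are NA \citep{joa:pro:83}. A design is NA if $I_U$ is NA. It is CNA if this remains true given the values of any set of indicators.

We write $\Nat=\{0,1,\ldots\}$, and vectors are compared component-wise. The vector of ones is $\one$, the $h$-th unit vector is $\one_h$, and the indicator vector of a set $\cH$ is $\one_{\cH}$. Finally,
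\[
\Delta(d,L)=\Big\{z\in\Nat^d:\ \sum_h z_h=L\Big\}.
\]

\subsection{Random allocations}

Let $\cH$ be a finite set of strata. An \emph{allocation} with total $n$ is a random vector $K\in\Nat^{\cH}$ such that $\sum_h K_h=n$. Suppose that each stratum $h$ is given a probability distribution $P_h$ on a population $U$. Conditionally on $K$, we make $K_h$ draws from $P_h$ for each $h$, all independently, and we let $Y_k$ be the number of times that unit $k$ is drawn.

We call the allocation, or its distribution, \emph{admissible} if $(Y_k,\,k\in U)$ is NA for every finite $U$ and every choice of the distributions $P_h$. Their supports are allowed to overlap. A constant allocation is admissible, since it corresponds to throwing balls independently into bins \citep{dub:ran:98}. By the closure properties recalled above, adding a constant vector of $\Nat^{\cH}$ to an allocation preserves admissibility.

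\subsection{A preliminary result}

Admissibility concerns sampling with replacement. Keeping only the distinct units preserves NA, but makes the sample size random. Algorithm \ref{algo:design} gives a design without replacement and of fixed size.

\begin{algorithm}[htb!]
Input: an allocation $K$ with total $n-1$ whose means $\bar K_h=E(K_h)$ are positive integers, a number $\epsilon\in(0,1)$ and an integer $m\geq 2n^2$.
\begin{enumerate}
\item Let $U$ be the disjoint union of sets $U_h$ of size $m\bar K_h$, so that $N=m(n-1)$.
\item Generate $K$. For each $h$, make $K_h$ independent draws from
\[
P_h=(1-\epsilon)\,\mathrm{Unif}(U_h)+\epsilon\,\mathrm{Unif}(U).
\]
Make one more independent draw from $\mathrm{Unif}(U)$. Let $n_h$ be the number of these $n$ draws which fall in $U_h$.
\item Independently in each $U_h$, select a simple random sample without replacement of size $n_h$. Let $S$ be the union of these samples.
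\end{enumerate}
\caption{Stratified sampling with a random allocation} \label{algo:design}
\end{algorithm}

\begin{theo} \label{theo:lift}
For every $n\geq2$ and $\epsilon\in(0,1)$ there is an integer $m_0(n,\epsilon)$ with the following property. If $K$ is admissible and $m\geq m_0(n,\epsilon)$, then the design of Algorithm \ref{algo:design} is NA, has fixed size $n$, and satisfies $\pi_k=n/N$ for all $k\in U$.
\end{theo}

\section{NA sampling designs of fixed size} \label{sec:fixed}

\begin{theo} \label{theo:main}
There is an absolute constant $c>0$ such that the following holds for every large enough $n$, and for every multiple $N$ of $n-1$ which is large enough in terms of $n$. On a population of size $N$, there exist $J\geq e^{cn}$ sampling designs $p_1,\ldots,p_J$ and families $\cS_1,\ldots,\cS_J$ of samples of size $n$ such that:
\begin{enumerate}[label=(\roman*)]
\item every convex combination of $p_1,\ldots,p_J$ is an NA design of fixed size $n$, with $\pi_k=n/N$ for all $k$;
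\item $p_j(\cS_j)\geq 1-e^{-cn}$ for all $j$, and $\mathrm{dist}(s,s')\geq cn$ whenever $s\in\cS_j$, $s'\in\cS_{j'}$ and $j\neq j'$;
\item the joint inclusion probabilities of order at most $cn$ are the same for all the designs $p_j$.
\end{enumerate}
\end{theo}

Under the NA design $p=(p_1+p_2)/2$, the $1$-Lipschitz statistic $f(S)=\mathrm{dist}(S,\cS_1)$ therefore satisfies
\begin{equation} \label{eq:bimodal}
Pr\{f(S)=0\}\geq \frac{1-e^{-cn}}{2},\qquad Pr\{f(S)\geq cn\}\geq \frac{1-e^{-cn}}{2}.
\end{equation}
Its variance is of order $n^2$. No larger order is possible, because two samples of size $n$ are at distance at most $2n$.

\subsection{The construction} \label{sub:constr}

We use $3\ell$ strata $h=(i,j)$, with $i\in\{1,\ldots,\ell\}$ and $j\in\{0,1,2\}$. The three strata with the same index $i$ form the \emph{triple} $i$. The triples are linked by overlapping \emph{blocks}, given by the next lemma. We identify a subset of $\{1,\ldots,\ell\}$ with its indicator vector in $\mathbb{F}_2^\ell$.

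\begin{lemma} \label{lem:code}
There is an integer $w$ such that, for every large $\ell$, one can find at most $0.99\ell$ non-empty subsets $e$ of $\{1,\ldots,\ell\}$, each of size at most $w$, with the following property. Let $\mathcal{C}\subset\mathbb{F}_2^\ell$ be their linear span and $\mathcal{C}^\perp$ its orthogonal. Then every non-zero $u\in\mathcal{C}^\perp$ satisfies $0.4\ell<|u|<0.6\ell$. In particular, every $i$ belongs to some block $e$, and
\begin{equation} \label{eq:intersect}
|u\cap u'|\geq \ell/10\quad\textrm{for all non-zero } u,u'\in\mathcal{C}^\perp .
\end{equation}
\end{lemma}

For a block $e$, let $\cH_e=e\times\{0,1,2\}$ and $d_e=3|e|$. Vectors indexed by $\cH_e$ are extended by zero to the other strata. Algorithm \ref{algo:alloc} defines an allocation for each label $v\in\mathbb{F}_2^\ell$, and we denote its distribution by $\mu_v$.

\begin{algorithm}[htb!]
Input: a label $v\in\mathbb{F}_2^\ell$, a number $\eta\in(0,1)$ and positive integers $R,M,M_0$.
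\begin{enumerate}
\item Independently for each block $e$:
\begin{enumerate}
\item With probability $1-\eta$, the block is \emph{regular}. Set $\xi_e=2\one_{\cH_e}$ and draw a fair bit $\zeta_e$. Independently for each $i\in e$, draw a permutation $\sigma_{e,i}$ of $\{0,1,2\}$, uniformly among those with signature $(-1)^{\zeta_e}$.
\item Otherwise the block is \emph{exceptional}. Draw $\xi_e$ uniformly in $\Delta(d_e,2d_e)$.
\item In both cases, draw an independent multinomial vector $T_e$ on $\cH_e$, with $Rd_e$ trials and equal probabilities.
\end{enumerate}
\item A triple $i$ is \emph{regular} if all the blocks containing it are regular. In this case, compose the permutations $\sigma_{e,i}$, $e\ni i$, in a fixed order, followed by the transposition $(0\;1)$ if $v_i=1$. Call the result $\sigma_i$ and set $\tau_{(i,j)}=\sigma_i(j)$. If $i$ is not regular, set $\tau_{(i,j)}=1$ for $j=0,1,2$.
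\item Take
\begin{equation} \label{eq:K}
K=M_0\one+\sum_e\big(M\one_{\cH_e}+\xi_e+3T_e\big)+\one-\tau .
\end{equation}
\end{enumerate}
\caption{The allocation $\mu_v$} \label{algo:alloc}
\end{algorithm}

The total of $K$ is constant. On a regular triple, $K$ modulo $3$ reveals the permutation $\sigma_i$. The signatures of these permutations are coordinates of a uniform element of the coset $v+\mathcal{C}$, which separates the distributions $\mu_v$ when the cosets are far apart. The terms $3T_e$ vanish modulo $3$, and create negative dependence between different strata. The constants $M$ and $M_0$ take care of the strata whose units are shared between the sets $A$ and $B$ of \eqref{eq:NA}. A suitable choice of the parameters gives the following result.

\begin{theo} \label{theo:alloc}
There is an absolute constant $c_1>0$ such that the following holds for every large enough $n$. On a set of at most $n$ strata, there exist $J\geq e^{c_1n}$ distributions $\mu_1,\ldots,\mu_J$ of allocations with total $n$, and sets $\cK_1,\ldots,\cK_J$, such that:
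\begin{enumerate}[label=(\roman*)]
\item every convex combination of $\mu_1,\ldots,\mu_J$ is admissible;
\item $\mu_j(\cK_j)\geq 1-e^{-c_1n}$ for all $j$, and for $j\neq j'$ any element of $\cK_j$ differs from any element of $\cK_{j'}$ in at least $c_1n$ coordinates;
\item the mixed moments of $\mu_j$ of order at most $c_1n$ do not depend on $j$, and the means $\bar K_h$ are positive integers.
\end{enumerate}
\end{theo}

Theorem \ref{theo:main} is obtained by applying Theorem \ref{theo:lift} to these allocations.

\subsection{Comparison with \citet{pem:14}}

A CNA design of fixed size $n$ has the stochastic covering property. Theorem 3.1 of \citet{pem:14} then states that every $1$-Lipschitz statistic satisfies
\begin{equation} \label{eq:PP}
Pr\big[f(S)-E\{f(S)\}\geq t\big]\leq \exp\Big(-\frac{t^2}{8n}\Big),\quad\forall t\geq0.
\end{equation}
By \eqref{eq:bimodal}, if CNA is weakened to NA, then the right-hand side of \eqref{eq:PP} cannot be replaced at $t=cn/4$ by any function of $n$ which tends to zero. To see this, apply the bound to $f$ and to $-f$. The two classes of designs are in fact far from each other.

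\begin{cor} \label{cor:far}
Let $p=(p_1+p_2)/2$ be as above, with $n$ large enough. For every CNA design $p'$ of fixed size $n$ on the same population, and every coupling of $S\sim p$ and $S'\sim p'$, we have $E\{\mathrm{dist}(S,S')\}\geq cn/3$.
\end{cor}

\subsection{Applications of Theorem \ref{theo:main}}

Our first application concerns simultaneous inference. Under an NA design with equal probabilities, the error $(\hat t_{y\pi}-t_y)/N$ is of order at most $n^{-1/2}$ for each bounded variable $y$. The largest of such errors need not concentrate around any value.

\begin{cor} \label{cor:HT}
For the design $p=(p_1+p_2)/2$, there is a finite family $\mathcal{Y}$ of variables with values in $\{0,1\}$ such that the statistic
\[
\max_{y\in\mathcal{Y}}\frac{\hat t_{y\pi}-t_y}{N}
\]
is equal to $1-n/N$ with probability at least $(1-e^{-cn})/2$, and is at most $1-n/N-c/2$ with probability at least $(1-e^{-cn})/2$.
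\end{cor}

The second application uses the whole family $p_1,\ldots,p_J$. Up to the constant $c$, NA puts no restriction on the shape of the limit distribution of a Lipschitz statistic at the scale $n$.

\begin{cor} \label{cor:limit}
Let $\nu$ be any probability distribution on $[0,1]$. For all large $n$, there exist an NA design of fixed size $n$ with equal inclusion probabilities, on a large enough population, and a $1$-Lipschitz statistic $f_n$, such that $f_n(S)/(cn)$ converges in distribution to $\nu$ as $n\to\infty$.
\end{cor}

\section{NA sampling designs of random size} \label{sec:random}

A large population is needed only to make the sample size fixed. If we simply keep the distinct units of a sample drawn with replacement, Theorem \ref{theo:alloc} can be used with $N$ proportional to $n$.

\begin{theo} \label{theo:random}
There is an absolute constant $c_2>0$ such that, for every large enough $N$, there exist an NA design on $N$ units, of random size, and a $1$-Lipschitz statistic $f$ with
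\[
Pr\{f(S)=0\}\geq 1/3\quad\textrm{and}\quad Pr\{f(S)\geq c_2N\}\geq 1/3 .
\]
\end{theo}

Mossel's conjecture is the bound $Pr[f(S)-E\{f(S)\}\geq t]\leq C\exp(-c't^2/N)$ with absolute constants $C$ and $c'>0$, which would give a variance of order at most $N$. The variance in Theorem \ref{theo:random} is of order $N^2$.

\section{Conclusion} \label{sec:conc}

We have shown that, among designs of fixed size $n$, the largest variance of a $1$-Lipschitz statistic is of order $n^2$ under NA, whereas it is $O(n)$ under CNA. Proving the conditional property for a given sampling procedure, as undertaken by \citet{cha:ger:20}, thus brings conclusions which cannot be drawn from NA. By Theorem \ref{theo:main}(iii), they cannot be drawn from NA together with the joint inclusion probabilities up to order $cn$ either.

The constants in our construction are very small, and the designs are not meant to be used in practice. Our proof of Theorem \ref{theo:lift} requires $N$ to be at least exponentially large in $n$. We do not know whether Theorem \ref{theo:main} holds with both a fixed size and a sampling fraction $n/N$ bounded away from zero.

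\begin{thebibliography}{}

\bibitem[Bertail and Cl{\'e}men{\c{c}}on, 2019]{ber:cle:19}
Bertail, P. and Cl{\'e}men{\c{c}}on, S. (2019).
\newblock Bernstein-type exponential inequalities in survey sampling: conditional Poisson sampling schemes.
\newblock {\em Bernoulli}, 25(4B):3527--3554.

\bibitem[Boucheron et~al., 2013]{blm:13}
Boucheron, S., Lugosi, G., and Massart, P. (2013).
\newblock {\em Concentration Inequalities}.
\newblock Oxford University Press.

\bibitem[Chauvet and Gerber, 2020]{cha:ger:20}
Chauvet, G. and Gerber, M. (2020).
\newblock Exponential inequalities for sampling designs.
\newblock arXiv:2006.16600.

\bibitem[Cohen and Lempel, 1985]{coh:lem:85}
Cohen, G. and Lempel, A. (1985).
\newblock Linear intersecting codes.
\newblock {\em Discrete Mathematics}, 56(1):35--43.

\bibitem[Dubhashi and Ranjan, 1998]{dub:ran:98}
Dubhashi, D. and Ranjan, D. (1998).
\newblock Balls and bins: a study in negative dependence.
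\newblock {\em Random Structures and Algorithms}, 13(2):99--124.

\bibitem[Farcomeni, 2008]{far:08}
Farcomeni, A. (2008).
\newblock Some finite sample properties of negatively dependent random variables.
\newblock {\em Theory of Probability and Mathematical Statistics}, 77:155--163.

\bibitem[Gallager, 1962]{gal:62}
Gallager, R.~G. (1962).
\newblock Low-density parity-check codes.
\newblock {\em IRE Transactions on Information Theory}, 8(1):21--28.

\bibitem[Garbe and Vondr{\'a}k, 2018]{gar:von:18}
Garbe, K. and Vondr{\'a}k, J. (2018).
\newblock Concentration of Lipschitz functions of negatively dependent variables.
\newblock arXiv:1804.10084.

\bibitem[Joag-Dev and Proschan, 1983]{joa:pro:83}
Joag-Dev, K. and Proschan, F. (1983).
\newblock Negative association of random variables with applications.
\newblock {\em The Annals of Statistics}, 11(1):286--295.

\bibitem[Loomis and Whitney, 1949]{loo:whi:49}
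Loomis, L.~H. and Whitney, H. (1949).
\newblock An inequality related to the isoperimetric inequality.
\newblock {\em Bulletin of the American Mathematical Society}, 55:961--962.

\bibitem[Ozarow and Wyner, 1984]{oza:wyn:84}
Ozarow, L.~H. and Wyner, A.~D. (1984).
\newblock Wire-tap channel II.
\newblock {\em AT\&T Bell Laboratories Technical Journal}, 63(10):2135--2157.

\bibitem[Pemantle and Peres, 2014]{pem:14}
Pemantle, R. and Peres, Y. (2014).
\newblock Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures.
\newblock {\em Combinatorics, Probability and Computing}, 23(1):140--160.
\newblock Statements are numbered as in arXiv:1108.0687.

\bibitem[Tchen, 1980]{tch:80}
Tchen, A.~H. (1980).
\newblock Inequalities for distributions with given marginals.
\newblock {\em The Annals of Probability}, 8(4):814--827.

\end{thebibliography}

\newpage
\appendix

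\section{Proofs}

\subsection{Proof of Theorem \ref{theo:lift}}

The sample has size $n$. Since $|U_h|/N=\bar K_h/(n-1)$, we have
\[
E(n_h)=(1-\epsilon)\bar K_h+\{\epsilon(n-1)+1\}\frac{\bar K_h}{n-1}=\frac{n|U_h|}{N},
\]
and so $\pi_k=n/N$. It remains to prove NA.

Let $X_1,\ldots,X_n$ be the draws of Step 2, with $X_n$ the additional uniform draw, and let $S_0=\{X_1,\ldots,X_n\}$. Put $\Gamma=(n/\epsilon)^n$ and $\delta=n^2/m\leq1/2$. Each $P_h$ has a density between $\epsilon$ and $n$ with respect to $\mathrm{Unif}(U)$. Hence $(X_1,\ldots,X_n)$ has a density between $1/\Gamma$ and $\Gamma$ with respect to $\mathrm{Unif}(U^n)$.

Given the sets $U_h$ in which they fall, the draws are independent and uniform in these sets. They are then all distinct with probability at least $1-\delta$. Completing $S_0$ uniformly at random to $n_h$ units in each $U_h$ produces a sample with distribution $p$, so we may assume that $S_0\subset S$. For every $s$ of size $n$ we also obtain
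\begin{equation} \label{eq:compare}
Pr(S_0=s)\leq p(s)\leq \frac{Pr(S_0=s)}{1-\delta},\qquad \frac{P^*(s)}{2\Gamma}\leq p(s)\leq 2\Gamma P^*(s),
\end{equation}
where $P^*$ denotes simple random sampling without replacement of size $n$ in $U$.

It suffices to check \eqref{eq:NA} for indicator functions. Let $(A,B)$ be a partition of $U$ with $|A|\geq N/2$. Let $\cF$ and $\cG$ be increasing families of subsets of $U$, membership of which depends only on the trace on $A$ and on $B$, respectively. Put $\varphi=Pr(S\in\cF)$ and $\gamma=Pr(S\in\cG)$. We have to show that
\begin{equation} \label{eq:goal}
Pr(S\in\cF\cap\cG)\leq\varphi\gamma .
\end{equation}
We may assume that $\varphi,\gamma\in(0,1)$, so that the empty set belongs to neither family.

\medskip
\noindent\textbf{Case 1: $(1-\varphi)(1-\gamma)\geq n^2\Gamma^6\delta$.}
Let $\varphi_0\leq\varphi$ and $\gamma_0\leq\gamma$ be the probabilities of $\cF$ and $\cG$ for $S_0$, and let $\varphi_1,\gamma_1$ be those for $S_1=\{X_1,\ldots,X_{n-1}\}$. Set $F(k)=Pr(S_1\cup\{k\}\in\cF)$ and $G(k)=Pr(S_1\cup\{k\}\in\cG)$. For every unit $k$ we have $\{F(k)-\varphi_1\}\{G(k)-\gamma_1\}=0$. By admissibility $S_1$ is NA, and it is independent of $X_n$. Therefore
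\[
Pr(S_0\in\cF\cap\cG)\leq E\{F(X_n)G(X_n)\}=\varphi_0\gamma_0-(\varphi_0-\varphi_1)(\gamma_0-\gamma_1).
\]
We use the Efron-Stein inequality \citep[Theorem 3.1]{blm:13}: if $Z$ is a function of $n$ independent variables and $Z_i$ does not depend on the $i$-th one, then $Var(Z)\leq\sum_iE(Z-Z_i)^2$. For independent uniform draws it gives
\[
Pr(S_0\in\cF)\,Pr(S_0\notin\cF)\leq n\,Pr(S_0\in\cF,\ S_1\notin\cF).
\]
By the bounds on the density, it follows for the actual draws that $\varphi_0-\varphi_1\geq\varphi_0(1-\varphi_0)/(n\Gamma^3)$. The same holds for $\cG$, so that
\[
Pr(S_0\in\cF\cap\cG)\leq\varphi_0\gamma_0\Big\{1-\frac{(1-\varphi_0)(1-\gamma_0)}{n^2\Gamma^6}\Big\}\leq\varphi\gamma(1-\delta).
\]
Together with \eqref{eq:compare}, this proves \eqref{eq:goal}.

\medskip
\noindent\textbf{Case 2: $(1-\varphi)(1-\gamma)< n^2\Gamma^6\delta$.}
The limits below are as $m\to\infty$, at rates which depend only on $n$ and $\epsilon$. Put $\alpha=P^*(S\notin\cF)$ and $\beta=P^*(S\in\cG)$, which are both positive. For $N\geq6n$ we have $1-\gamma\geq Pr(S\subset A)\geq 3^{-n}/(2\Gamma)$. Hence $1-\varphi\to0$, and $\alpha\to0$ by \eqref{eq:compare}. If $|B|\geq2n$, then $\alpha\geq P^*(S\subset B)\geq\{|B|/(2N)\}^n$. In all cases, therefore, $|B|/N\to0$.

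For $0\leq i\leq\min(n,|B|)$, let $\omega_i=P^*(|S\cap B|=i)$. Let $q_i$ be the probability that a uniform subset of $A$ of size $n-i$ is not in $\cF$, and $g_i$ the probability that a uniform subset of $B$ of size $i$ is in $\cG$. Both $q_i$ and $g_i$ are non-decreasing in $i$, we have $g_0=0$, and
\[
\alpha=\sum_i\omega_iq_i,\qquad\beta=\sum_i\omega_ig_i,\qquad P^*(S\notin\cF,\,S\in\cG)=\sum_i\omega_iq_ig_i .
\]
Choose $i\geq1$ with $\omega_ig_i\geq\beta/(n+1)$, and $j\geq0$ with $\omega_jq_j\geq\alpha/(n+1)$.

If $j\geq1$, we keep only the term of index $\max(i,j)$ in the last sum. Since $\omega_{\min(i,j)}\leq P^*(S\cap B\neq\emptyset)\leq n|B|/N$, this gives
\[
P^*(S\notin\cF,\,S\in\cG)\geq\frac{(\omega_ig_i)(\omega_jq_j)}{\omega_{\min(i,j)}}\geq\frac{N}{n(n+1)^2|B|}\,\alpha\beta .
\]

If $j=0$, consider the set of $n$-tuples of distinct units of $A$ which do not form a member of $\cF$. For large $m$ it has at least $q_0|A|^n/2$ elements, and each of its $n$ projections onto $n-1$ coordinates has at most $q_1|A|^{n-1}$ elements. By the inequality of \citet{loo:whi:49}, the $(n-1)$-th power of the size of a set of $n$-tuples is at most the product of the sizes of these projections. Thus $q_1\geq(q_0/2)^{(n-1)/n}$, and
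\[
P^*(S\notin\cF,\,S\in\cG)\geq q_1\beta\geq\frac{\alpha^{-1/n}}{2(n+1)}\,\alpha\beta .
\]

In both situations the factor in front of $\alpha\beta$ tends to infinity. Once it exceeds $(2\Gamma)^3$, \eqref{eq:compare} gives $Pr(S\notin\cF,\,S\in\cG)\geq(1-\varphi)\gamma$, which is \eqref{eq:goal}. \qed

\subsection{Proof of Lemma \ref{lem:code}}

Fix an odd $w$ such that $1+0.996^w\leq2^{0.005}$. Take $\lceil0.98\ell\rceil$ independent vectors, each being the sum modulo $2$ of $w$ independent and uniformly chosen unit vectors. They are non-zero and have weight at most $w$. A fixed vector $u$ with $|u|=t\ell$ and $t\geq0.002$ is orthogonal to any one of them with probability
\[
\{1+(1-2t)^w\}/2\leq2^{-0.995}.
\]
The binary entropy of $0.4$ is less than $0.971$, so at most $2^{1+0.971\ell}$ vectors have a weight outside $(0.4\ell,0.6\ell)$. Since $0.98\times0.995>0.975$, a union bound shows that for large $\ell$ there is a realization in which every vector orthogonal to all the chosen ones either has its weight in $(0.4\ell,0.6\ell)$, or is \emph{light}, that is, of weight less than $0.002\ell$.

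The sum of two light orthogonal vectors has weight less than $0.004\ell$, and is therefore light. These vectors thus form a subspace. The union of their supports has size twice their mean weight, hence less than $0.004\ell$. We add all the singletons of this union to the chosen vectors. This removes every non-zero light vector from the orthogonal, and leaves at most $0.99\ell$ blocks for large $\ell$.

No unit vector belongs to $\mathcal{C}^\perp$, so every $i$ is in a block. Finally, \eqref{eq:intersect} follows from $2|u\cap u'|=|u|+|u'|-|u+u'|$. \qed

\subsection{Proof of Theorem \ref{theo:alloc}}

\subsubsection{Preliminary results}

Consider a population partitioned into $A$ and $B$, and distributions $P_h$ on it. Let $f$ and $g$ be non-decreasing functions on $\Nat^U$ which depend only on the coordinates in $A$ and in $B$, respectively. For deterministic vectors $\kappa,K,K'\in\Nat^{\cH}$ with $\kappa\leq K$ and $\kappa\leq K'$, define
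\[
\Phi_\kappa(K,K')=E\{f(Y)g(Y')\}.
\]
Here $Y$ and $Y'$ are obtained from the allocations $K$ and $K'$, they have $\kappa_h$ draws in common in each stratum $h$, and all their other draws are independent. Conditioning on the common draws gives
\begin{equation} \label{eq:FG}
\Phi_\kappa(K,K')=E\{F_\kappa(K)G_\kappa(K')\},
\end{equation}
where $F_\kappa$ and $G_\kappa$ are random non-decreasing functions.

\begin{lemma} \label{lem:draw}
If $\kappa+\one_h\leq K$ and $\kappa+\one_h\leq K'$, then
\begin{equation} \label{eq:rec}
\Phi_{\kappa+\one_h}(K,K')=\Phi_\kappa(K-\one_h,K')+\Phi_\kappa(K,K'-\one_h)-\Phi_\kappa(K-\one_h,K'-\one_h).
\end{equation}
Consequently,
\begin{multline} \label{eq:gain}
\Phi_\kappa(K,K')-\Phi_{\kappa+\one_h}(K,K')\\
=E\big[\{F_\kappa(K)-F_\kappa(K-\one_h)\}\{G_\kappa(K')-G_\kappa(K'-\one_h)\}\big],
\end{multline}
and $\Phi_\kappa(K,K')$ is non-increasing in $\kappa$.
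\end{lemma}

\begin{proof}
No unit $k$ belongs to both $A$ and $B$, so that
\[
\{f(Y+\one_k)-f(Y)\}\{g(Y'+\one_k)-g(Y')\}=0 .
\]
Let $(Y,Y')$ be as in the definition of $\Phi_\kappa(K-\one_h,K'-\one_h)$, and let $k$ be an independent draw from $P_h$. Taking expectations gives \eqref{eq:rec}, and \eqref{eq:gain} then follows from \eqref{eq:FG}.
\end{proof}

We write $P(\Psi)$ for the integral of a function $\Psi$ against a measure $P$, and $P\wedge Q$ for the pointwise minimum of two measures. The next lemma shows how the gains \eqref{eq:gain} can pay for a change of distribution.

\begin{lemma} \label{lem:absorb}
Let $P,Q$ be probability distributions and $\Psi_0\geq\Psi_1\geq\cdots\geq\Psi_t$ be functions on a finite set. If
\[
(P-Q)(\Psi_j)\leq t\,(P\wedge Q)(\Psi_j-\Psi_{j+1}),\quad j=0,\ldots,t-1,
\]
then $P(\Psi_t)\leq Q(\Psi_0)$.
\end{lemma}

\begin{proof}
Let $Q_j=Q+(j/t)(P-Q)$, so that $Q_j\geq P\wedge Q$. Then
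\[
Q_j(\Psi_j)-Q_{j+1}(\Psi_{j+1})=Q_{j+1}(\Psi_j-\Psi_{j+1})-t^{-1}(P-Q)(\Psi_j)\geq0,
\]
and it remains to sum over $j$.
\end{proof}

We now consider distributions $P$ on $\Delta\times\Delta$, where $\Delta=\Delta(d,L)$. We write $P^\otimes$ for the product of the two marginals of $P$, and $(F\otimes G)(z,z')=F(z)G(z')$. We set $D_hF(z)=F(z)-F(z-\one_h)$ if $z_h\geq1$, and $D_hF(z)=0$ otherwise. We say that $P$ \emph{charges the diagonal} if $P(z,z)>0$ for all $z\in\Delta$. In this case $P^\otimes$ has full support.

A \emph{switch} is the following operation. Take $h\neq h'$ and $z,z'\in\Delta$ with $z_h,z'_h\geq1$, and let $\tilde z=z-\one_h+\one_{h'}$ and $\tilde z'=z'-\one_h+\one_{h'}$. Take $\lambda$ with $0<\lambda<\min\{P(z,z'),P(\tilde z,\tilde z')\}$. Remove the mass $\lambda$ from each of $(z,z')$ and $(\tilde z,\tilde z')$, and add it to each of $(z,\tilde z')$ and $(\tilde z,z')$. The new distribution $\tilde P$ has the same marginals as $P$, and its support contains that of $P$. For non-decreasing $F$ and $G$,
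\begin{align}
(P-\tilde P)(F\otimes G)&=\lambda\{D_hF(z)-D_{h'}F(\tilde z)\}\{D_hG(z')-D_{h'}G(\tilde z')\}\nonumber\\
&\leq\lambda\{D_hF(z)D_hG(z')+D_{h'}F(\tilde z)D_{h'}G(\tilde z')\}. \label{eq:switch}
\end{align}

\begin{lemma} \label{lem:spread}
If $P$ charges the diagonal, then finitely many switches lead from $P$ to a distribution with full support, which can be taken arbitrarily close to $P$.
\end{lemma}

\begin{proof}
We give mass to the pairs $(x,x')$ in increasing order of $\|x-x'\|_1$. If $x\neq x'$, choose $h,h'$ with $x_h>x'_h$ and $x_{h'}<x'_{h'}$. The pairs $(x,x'+\one_h-\one_{h'})$ and $(x-\one_h+\one_{h'},x')$ are closer to the diagonal, so they already have positive mass. The switch which takes mass from these two pairs gives mass to $(x,x')$. Each $\lambda$ may be taken as small as we wish.
\end{proof}

We call $P$ \emph{repulsive} if it charges the diagonal and if $(P-P^\otimes)(F\otimes G)<0$ whenever $F$ and $G$ are non-decreasing on $\Nat^d$, depend on disjoint sets of coordinates, and are both non-constant on $\Delta$.

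\begin{lemma} \label{lem:bundle}
Let $(Z,Z')$ have a distribution $P$ on $\Delta(d,2d)^2$ which charges the diagonal. Let $T$ be an independent multinomial vector with $t$ trials and $d$ equal probabilities. For all large enough $t$, the distribution of $(Z+3T,Z'+3T)$ on $\Delta(d,2d+3t)^2$ is repulsive.
\end{lemma}

\begin{proof}
A vector of $\Nat^d$ with total larger than $2d$ has a coordinate at least equal to $3$. By induction on $t$,
\begin{equation} \label{eq:fill}
\Delta(d,2d)+\{3x:\ x\in\Delta(d,t)\}=\Delta(d,2d+3t),
\end{equation}
and so the new distribution charges the diagonal.

Write $\Delta=\Delta(d,2d)$ and $Q=P^\otimes$. Let $\tilde P$ be a distribution with full support given by Lemma \ref{lem:spread}, and let $p_*>0$ be the smallest value of $\tilde P\wedge Q$. We take $t\geq1+(d+1)^2/p_*$.

Let $F,G$ be non-decreasing functions of disjoint sets of coordinates. For $z,z'\in\Delta$, put $\Psi_j(z,z')=E\{F(z+3T)G(z'+3T')\}$, where $T'$ is a copy of $T$ which has $j$ trials in common with it, the other trials being independent. The right-hand side of \eqref{eq:switch} vanishes for translates of $F$ and $G$, so that
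\begin{equation} \label{eq:free}
P(\Psi_t)\leq\tilde P(\Psi_t).
\end{equation}

Fix $j<t$. Let $T^-$ consist of the first $t-1$ trials of $T$, and define
\[
F_j(z)=E\{F(z+3T^-)\mid\textrm{the first $j$ trials}\},\qquad \bar F_j(z)=\frac1d\sum_hF_j(z+3\one_h).
\]
Define $G_j$ and $\bar G_j$ in the same way. We apply \eqref{eq:FG} and \eqref{eq:gain} with a single stratum and the population $\{1,\ldots,d\}$, and obtain
\[
\Psi_j=E(\bar F_j\otimes\bar G_j),\qquad\Psi_j-\Psi_{j+1}=E\{(\bar F_j-F_j)\otimes(\bar G_j-G_j)\}\geq0 .
\]
If $z$ and $\tilde z=z-\one_h+\one_{h'}$ are in $\Delta$, then $z\leq\tilde z+3\one_h$. Hence
\begin{equation} \label{eq:neighbour}
F_j(z)-F_j(\tilde z)\leq d\,(\bar F_j-F_j)(\tilde z).
\end{equation}
Any two points of $\Delta$ are joined by a self-avoiding path of such moves. The oscillation of $\bar F_j$ on $\Delta$ is therefore at most $(d+1)\sum_{z\in\Delta}(\bar F_j-F_j)(z)$, and similarly for $\bar G_j$. A covariance is at most the product of the two oscillations, so
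\[
(\tilde P-Q)(\Psi_j)\leq(d+1)^2\sum_{z,z'\in\Delta}(\Psi_j-\Psi_{j+1})(z,z')\leq(t-1)(\tilde P\wedge Q)(\Psi_j-\Psi_{j+1}).
\]
Lemma \ref{lem:absorb} applied to $\Psi_1,\ldots,\Psi_t$, together with \eqref{eq:free}, gives $P(\Psi_t)\leq Q(\Psi_1)$.

It remains to check that $Q(\Psi_1)<Q(\Psi_0)$ when neither $F$ nor $G$ is constant on $\Delta(d,2d+3t)$. If equality holds, then $\bar F_0=F_0$ on $\Delta$, say. By \eqref{eq:fill}, this means that $F(x+3\one_h)=F(x)$ for all $h$ and all $x\in\Delta(d,2d+3t-3)$. The argument used for \eqref{eq:neighbour} shows that $F$ is constant on the latter set. Every point of $\Delta(d,2d+3t)$ has the form $x+3\one_h$, so $F$ is constant there as well.
\end{proof}

\begin{lemma} \label{lem:polar}
Let $P$ be a repulsive distribution on $\Delta(d,L)^2$. There is an integer $M(P)$ such that for all $M\geq M(P)$, and for every choice of the population, of $P_1,\ldots,P_d$, and of $f$ and $g$,
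\[
E_P\{\Phi_{M\one}(M\one+Z,M\one+Z')\}\leq E_{P^\otimes}\{\Phi_0(M\one+Z,M\one+Z')\}.
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(d,L)$. Let $P=P^{(0)},\ldots,P^{(s)}$ be a sequence of switches given by Lemma \ref{lem:spread}, and put $P^{(s+1)}=P^\otimes$. There are finitely many functions from $\Delta$ to $\{0,1\}$. We can therefore take $P^{(s)}$ so close to $P$ that
\begin{equation} \label{eq:close}
(P^{(s)}-P^\otimes)(F\otimes G)\leq0
\end{equation}
for all non-decreasing indicator functions $F,G$ of disjoint sets of coordinates. The left-hand side is zero if one of them is constant on $\Delta$.

We claim that, for all non-decreasing $F$ and $G$,
\begin{equation} \label{eq:last}
(P^{(s)}-P^\otimes)(F\otimes G)\leq\sum_{z,z'\in\Delta}\sum_hD_hF(z)D_hG(z').
\end{equation}
Both sides are bilinear, and are unchanged when constants are added to $F$ and $G$. It is thus enough to consider indicator functions. If the right-hand side is not zero then it is at least $1$, and \eqref{eq:last} holds. Otherwise, let $I$ be the set of the coordinates $h$ such that $D_hF$ does not vanish identically on $\Delta$. Then $D_hG$ vanishes on $\Delta$ for every $h\in I$.

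Suppose that $z,x\in\Delta$ satisfy $z_h\leq x_h$ for all $h\in I$. We can go from $z$ to $x$ by moves which each subtract $1$ from a coordinate outside $I$ and add $1$ to another coordinate. Such a move does not decrease $F$, so $F(z)\leq F(x)$. It follows that $F$ agrees on $\Delta$ with a non-decreasing indicator function of the coordinates in $I$. In the same way, $G$ agrees on $\Delta$ with a non-decreasing indicator function of the other coordinates. Now \eqref{eq:last} follows from \eqref{eq:close}.

The two pairs which lose mass in a switch keep a positive mass, and both $P^{(s)}$ and $P^\otimes$ have full support. By \eqref{eq:switch} and \eqref{eq:last}, there is an integer $C$ depending only on $P$ such that
\begin{equation} \label{eq:steps}
(P^{(i)}-P^{(i+1)})(F\otimes G)\leq C\,(P^{(i)}\wedge P^{(i+1)})\Big(\sum_hD_hF\otimes D_hG\Big)
\end{equation}
for $i=0,\ldots,s$ and all non-decreasing $F,G$.

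Put $\Psi_j(z,z')=\Phi_{j\one}(M\one+z,M\one+z')$ for $0\leq j\leq M$. For $j<M$, we apply \eqref{eq:steps} to $F=F_{j\one}(M\one+\cdot)$ and $G=G_{j\one}(M\one+\cdot)$. By Lemma \ref{lem:draw}, $E(D_hF\otimes D_hG)\leq\Psi_j-\Psi_{j+1}$ for each $h$. Taking expectations gives
\[
(P^{(i)}-P^{(i+1)})(\Psi_j)\leq Cd\,(P^{(i)}\wedge P^{(i+1)})(\Psi_j-\Psi_{j+1}).
\]
By Lemma \ref{lem:absorb}, $P^{(i)}(\Psi_{j+Cd})\leq P^{(i+1)}(\Psi_j)$ whenever $j+Cd\leq M$. For $M\geq(s+1)Cd$, these inequalities and the monotonicity of $\Psi_j$ give $P(\Psi_M)\leq P^\otimes(\Psi_0)$.
\end{proof}

The last lemma is the one which allows us to mix over the label. For a polynomial, $\|\cdot\|$ denotes the sum of the absolute values of its coefficients. For $a=(a_0,a_1,a_2)$ we use the multi-index notation $a^\tau$, and we let
\[
V(a)=\sum_\sigma\mathrm{sgn}(\sigma)\,a^\sigma=\det[\one,a,a^2],\qquad V_+(a)=\sum_\sigma a^\sigma,
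\]
where $\sigma$ runs over the permutations of $\{0,1,2\}$. Products of vectors are taken component-wise. For an integer $M_0\geq2$ and a scalar $r$, put
\[
\psi(r)=\frac{1+r+\cdots+r^{M_0-2}}{M_0-1}.
\]

\begin{lemma} \label{lem:vdm}
There is a polynomial $\Xi(a,b,r)$ in three triples of variables such that:
\begin{enumerate}[label=(\alph*)]
\item $\Xi$ is homogeneous of degree $3$ in $a$ and of degree $3$ in $b$, and has degree at most $M_0$ in each $r_j$;
\item $\Xi(a,b,\one)=0$ and $\|\Xi\|\leq8/(M_0-1)$;
\item if $r=a+b-ab$, then $\Xi(a,b,r)=\frac{1}{36}V(a)V(b)\,\psi(r_0)\psi(r_1)\psi(r_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
\Theta(a,b,r)=\det[r,b,ab]\,\det[a,r,ab]+\det[a,b,ab]\,\det[a,b,r].
\]
This is a signed sum of $72$ monomials, each of degree $3$ in $a$, of degree $3$ in $b$, and of degree at most $2$ in $r$. Write $D=\det[a,b,ab]$. If $r=a+b-ab$, the four determinants are $D,D,D$ and $-D$, so that
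\begin{equation} \label{eq:theta}
\Theta(a,b,a+b-ab)=0 .
\end{equation}
If two components of $a$ are equal to $1$, and the component of $b$ with the remaining index is equal to $1$, then $a+b-ab=\one$, and hence $\Theta(a,b,\one)=0$. By homogeneity in $a$ and in $b$, and by continuity, $\Theta(a,b,\one)$ vanishes whenever two components of $a$ are equal. The same holds for $b$. Given its degrees, $\Theta(a,b,\one)$ is therefore a constant multiple of $V(a)V(b)$. Taking $b=a$ shows that
\[
\Theta(a,b,\one)=-V(a)V(b).
\]
Now let
\[
\Xi(a,b,r)=\tfrac1{36}\{\Theta(a,b,r)-\Theta(a,b,\one)\}\,\psi(r_0)\psi(r_1)\psi(r_2).
\]
Property (a) and the first part of (b) are clear, and (c) follows from \eqref{eq:theta}. Since $\|(r_j-1)\psi(r_j)\|=2/(M_0-1)$, each of the $72$ terms contributes at most $4/\{36(M_0-1)\}$ to $\|\Xi\|$. This completes (b).
\end{proof}

\subsubsection{Proof of the theorem}

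\noindent\textbf{Step 1: choice of the constants.}
Let $w$ be as in Lemma \ref{lem:code}, and put $\rho=1/2000$ and $\eta=\rho/(8w)$.

For a block $e$, let $\sigma_e=(\sigma_{e,i},\,i\in e)$. Consider the random pair which is equal to $(\xi_e,\xi_e)$ if $e$ is exceptional, and to $(\chi(\sigma_e),\chi'(\sigma_e))$ if $e$ is regular, where $\chi$ and $\chi'$ are arbitrary maps into $\Delta(d_e,2d_e)$. Its distribution charges the diagonal. As $|e|\leq w$, $\chi$ and $\chi'$ vary, we get a finite set $\mathcal{P}$ of distributions which does not depend on $\ell$. We choose $R$ so that Lemma \ref{lem:bundle} applies, with $t=Rd_e$, to every member of $\mathcal{P}$. We then choose $M$ so that Lemma \ref{lem:polar} applies to all the resulting repulsive distributions.

Let $\Delta_e=\Delta(d_e,(2+3R)d_e)$, indexed by $\cH_e$. By \eqref{eq:fill}, there is a constant $\theta\in(0,1)$, depending only on $w$, $\eta$ and $R$, such that
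\[
Pr(e\textrm{ is exceptional},\ \xi_e+3T_e=z)\geq\theta\quad\textrm{for all }z\in\Delta_e .
\]
Finally, we choose $M_0\geq1+8(4/\theta^2)^{10}$. None of these constants depends on $\ell$.

Put
\[
\kappa^*=M_0\one+M\sum_e\one_{\cH_e},\qquad\cK=\Big\{\kappa^*+\sum_ez_e:\ z_e\in\Delta_e\Big\}.
\]
There are at most $\ell$ blocks, and $\tau=\one$ when they are all exceptional. Hence
\begin{equation} \label{eq:mass}
\mu_v(K)\geq\theta^\ell\quad\textrm{for all }v\textrm{ and all }K\in\cK .
\end{equation}
We shall also use the following fact.
\begin{itemize}
\item[($*$)] The vector \eqref{eq:K} belongs to $\cK$. This remains true if, on each regular triple, $\tau$ is replaced by an arbitrary element of $\Delta(3,3)$.
\end{itemize}
Indeed, assign each regular triple to one of the blocks containing it, and add the three corresponding entries of $\one-\tau$ to $\xi_e=2\one_{\cH_e}$. The entries of $\xi_e$ stay non-negative, and their sum is unchanged.

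\medskip
\noindent\textbf{Step 2: making the blocks independent.}
Fix a population, distributions $P_h$, and functions $f,g$ as above. For a given label $v$, we prove that
\begin{equation} \label{eq:step2}
E_{\mu_v}\{f(Y)g(Y)\}\leq(\mu_v\otimes\mu_v)(\Phi_{M_0\one}).
\end{equation}
Number the blocks $e_1,\ldots,e_q$. Let $K$ be the output of Algorithm \ref{algo:alloc}. Let $K^{(t)}$ be the output when the random variables of the first $t$ blocks are replaced by independent copies, and put
\[
\kappa^{(t)}=M_0\one+M\sum_{s>t}\one_{\cH_{e_s}},\qquad\Upsilon_t=E\{\Phi_{\kappa^{(t)}}(K,K^{(t)})\}.
\]
By ($*$) we have $K\geq\kappa^{(0)}$. The left-hand side of \eqref{eq:step2} is $E\{\Phi_K(K,K)\}$, which is at most $\Upsilon_0$ by Lemma \ref{lem:draw}. The right-hand side is $\Upsilon_q$. It is thus sufficient to show that $\Upsilon_{t-1}\leq\Upsilon_t$.

Write $e=e_t$, and condition on the random variables of all the other blocks and on their copies. Let $Z$ be the restriction of $\xi_e+3T_e+\one-\tau$ to $\cH_e$, and let $Z'$ be the same quantity for $K^{(t-1)}$. Then
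\[
K=K_0+M\one_{\cH_e}+Z,\qquad K^{(t-1)}=K_0'+M\one_{\cH_e}+Z',
\]
where $K_0\geq\kappa^{(t)}$ and $K_0'\geq\kappa^{(t)}$ are fixed by the conditioning. If $e$ is exceptional, then $\tau=\one$ on $\cH_e$ in both allocations. The distribution of $(Z-3T_e,Z'-3T_e)$ therefore belongs to $\mathcal{P}$, and this pair is independent of $T_e$. Moreover, $K^{(t)}$ is obtained from $K^{(t-1)}$ by replacing $Z'$ with a copy which is independent of $Z$.

We now also condition on the draws allotted to $K_0$ and $K_0'$, of which $\kappa^{(t)}$ are common. This only replaces $f$ and $g$ by translates. Lemma \ref{lem:polar}, applied to the strata of $\cH_e$, gives the required inequality conditionally. Taking expectations gives $\Upsilon_{t-1}\leq\Upsilon_t$.

\medskip
\noindent\textbf{Step 3: making the labels independent.}
Let the label $v$ now be random, with an arbitrary distribution. Put $\mu=E(\mu_v)$, $P=E(\mu_v\otimes\mu_v)$ and $Q=\mu\otimes\mu$. Since $Q(\Phi_0)=E_\mu\{f(Y)\}E_\mu\{g(Y)\}$, the admissibility of $\mu$ will follow from \eqref{eq:step2} once we show that
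\begin{equation} \label{eq:step3}
P(\Phi_{M_0\one})\leq Q(\Phi_0).
\end{equation}
Let $\bar\Phi$ be the average of $\Phi_\kappa$ over $\kappa\in\{0,\ldots,M_0-2\}^{\cH}$, and let
\[
W=\max_{K,K'\in\cK}\{\Phi_0(K,K')-\Phi_{M_0\one}(K,K')\}.
\]
On $\cK\times\cK$ we have $\Phi_{M_0\one}\leq\bar\Phi\leq\Phi_0$. Using \eqref{eq:mass} at a pair which achieves $W$, we get
\begin{align}
Q(\Phi_0)-P(\Phi_{M_0\one})&=Q(\Phi_0-\bar\Phi)+P(\bar\Phi-\Phi_{M_0\one})-(P-Q)(\bar\Phi)\nonumber\\
&\geq\theta^{2\ell}W-(P-Q)(\bar\Phi). \label{eq:budget}
\end{align}

We call \emph{background} the set of exceptional blocks together with all the vectors $\xi_e$ and $T_e$. Its distribution does not depend on $v$. It determines the set $\mathcal{R}$ of regular triples, and the vector $K^0$ such that $K=K^0-\tau$. We attach dummy fair bits $\zeta_e$ to the exceptional blocks, and put $x_i=v_i+\sum_{e\ni i}\zeta_e$ modulo $2$. Given $v$ and the background, $x$ is uniform on $v+\mathcal{C}$. Given also $x$, the permutations $\sigma_i$, $i\in\mathcal{R}$, are independent, and $\sigma_i$ is uniform among those with signature $(-1)^{x_i}$.

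Introduce one variable $a_h$ per stratum, and let $a_{[i]}$ denote the three variables of triple $i$. Given $v$ and the background,
\begin{align}
E(a^\tau)&=\prod_{i\notin\mathcal{R}}a_{[i]}^{\one}\ E\prod_{i\in\mathcal{R}}\frac{V_+(a_{[i]})+(-1)^{x_i}V(a_{[i]})}{6}\nonumber\\
&=\sum_{u\in\mathcal{C}^\perp,\ u\subset\mathcal{R}}(-1)^{\langle u,v\rangle}\,\Pi_u(a), \label{eq:fourier}
\end{align}
where
\[
\Pi_u(a)=\prod_{i\notin\mathcal{R}}a_{[i]}^{\one}\prod_{i\in\mathcal{R}\setminus u}\frac{V_+(a_{[i]})}{6}\prod_{i\in u}\frac{V(a_{[i]})}{6}.
\]
Each factor of $\Pi_u$ has norm $1$.

Under both $P$ and $Q$, the two backgrounds are independent of each other and of the labels. We fix them, and use primes for the second one. Define a linear form $\Lambda$ on the polynomials in $(a,b)$ by
\[
\Lambda(a^\tau b^{\tau'})=\Phi_0(K^0-\tau,K^{\prime0}-\tau')
\]
if $\tau\leq K^0$ and $\tau'\leq K^{\prime0}$, and by $0$ on the other monomials. Let $r_h=a_h+b_h-a_hb_h$. By \eqref{eq:rec} and induction on $\kappa$,
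\begin{equation} \label{eq:Lambda}
\Lambda(a^\tau b^{\tau'}r^\kappa)=\Phi_\kappa(K^0-\tau,K^{\prime0}-\tau')
\end{equation}
whenever $\kappa\leq K^0-\tau$ and $\kappa\leq K^{\prime0}-\tau'$. From \eqref{eq:fourier} and \eqref{eq:Lambda}, the contribution of the two backgrounds to $(P-Q)(\bar\Phi)$ is
\begin{equation} \label{eq:modes}
\sum_{u,u'}Cov\big\{(-1)^{\langle u,v\rangle},(-1)^{\langle u',v\rangle}\big\}\ \Lambda\Big\{\Pi_u(a)\,\Pi'_{u'}(b)\prod_h\psi(r_h)\Big\}.
\end{equation}
The sum has at most $4^\ell$ terms. The covariances are at most $1$ in absolute value, and they vanish if $u=0$ or $u'=0$.

Fix non-zero $u$ and $u'$. The argument of $\Lambda$ in \eqref{eq:modes} is a product over the triples. For each $i\in u\cap u'$, we use Lemma \ref{lem:vdm}(c) to rewrite the corresponding factor as $\Xi(a_{[i]},b_{[i]},r_{[i]})$. By \eqref{eq:intersect} there are at least $\ell/10$ such triples. Expanding the product as a polynomial in $(a,b,r)$, we obtain
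\[
\Pi_u(a)\,\Pi'_{u'}(b)\prod_h\psi(r_h)=\sum_{\tau,\tau',\kappa}\lambda_{\tau,\tau',\kappa}\,a^\tau b^{\tau'}r^\kappa ,
\]
where, by Lemma \ref{lem:vdm}(b),
\[
\sum_{\tau,\tau',\kappa}|\lambda_{\tau,\tau',\kappa}|\leq\Big(\frac{8}{M_0-1}\Big)^{\ell/10},\qquad\sum_\kappa\lambda_{\tau,\tau',\kappa}=0\ \textrm{ for all }\tau,\tau'.
\]
By Lemma \ref{lem:vdm}(a) and ($*$), every monomial which occurs satisfies $\kappa\leq M_0\one$, $K^0-\tau\in\cK$ and $K^{\prime0}-\tau'\in\cK$. Hence \eqref{eq:Lambda} applies, and the value of $\Lambda$ is
\[
\sum_{\tau,\tau',\kappa}\lambda_{\tau,\tau',\kappa}\,(\Phi_\kappa-\Phi_0)(K^0-\tau,K^{\prime0}-\tau').
\]
Each of these differences lies in $[-W,0]$. Summing over $u,u'$ and averaging over the backgrounds gives
\[
|(P-Q)(\bar\Phi)|\leq4^\ell\Big(\frac{8}{M_0-1}\Big)^{\ell/10}W\leq\theta^{2\ell}W .
\]
With \eqref{eq:budget}, this proves \eqref{eq:step3}. Every convex combination of the distributions $\mu_v$ is therefore admissible.

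\medskip
\noindent\textbf{Step 4: separation and moments.}
We have $|\mathcal{C}|\leq2^{0.99\ell}$, and a Hamming ball of radius $\rho\ell$ has at most $2^{0.007\ell}$ points. A greedy choice thus gives at least $2^{0.003\ell}$ labels whose cosets are at mutual distance larger than $\rho\ell$. We keep only these labels.

Let $\deg(i)$ be the number of blocks containing $i$. For a stratum $h=(i,j)$ of a regular triple, \eqref{eq:K} gives
\[
\sigma_i(j)\equiv\kappa^*_h+2\deg(i)+1-K_h\pmod 3 .
\]
Let $\cK_v$ be the set of the vectors $K\in\cK$ for which there is an $x\in v+\mathcal{C}$ such that, for all but at most $\rho\ell/4$ triples $i$, the three residues on the right-hand side form a permutation with signature $(-1)^{x_i}$. Elements of two different sets $\cK_v$ differ on at least $\rho\ell/2$ triples. If at most $2\eta\ell$ blocks are exceptional, then at most $2w\eta\ell=\rho\ell/4$ triples are not regular. By Hoeffding's inequality, $\mu_v(\cK_v)\geq1-e^{-2\eta^2\ell}$.

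Take any set of at most $0.4\ell$ triples, and put $a_{[i]}=\one$ for the other triples in \eqref{eq:fourier}. Since $V(\one)=0$, only the term $u=0$ remains. The distribution of $K$ on this set of triples is thus free of $v$, and so are the mixed moments of order at most $0.4\ell$. By symmetry, $\bar K_{(i,j)}=M_0+(M+2+3R)\deg(i)$, which is a positive integer.

The total of $K$ is at most $C_0\ell$, with $C_0=3M_0+3w(M+2+3R)$. Given $n$, we take $\ell=\lfloor n/C_0\rfloor$ and add a constant to one coordinate of $K$ so that the total is $n$. This preserves admissibility and translates the sets $\cK_v$. All the statements of the theorem then hold for a small enough $c_1$. \qed

\subsection{Proof of Theorem \ref{theo:main}}

We apply Theorem \ref{theo:alloc} with total $n-1$. Let $p_j$ be the design obtained from $\mu_j$ by Algorithm \ref{algo:design}, with $\epsilon=e^{-n}$ and $m\geq m_0(n,\epsilon)$. The means $\bar K_h$, and hence the population and the distributions $P_h$, do not depend on $j$. A convex combination of the $p_j$ is therefore the design obtained from the same combination of the $\mu_j$, and (i) follows from Theorem \ref{theo:lift}.

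Let $\cS_j$ be the family of the samples $s$ such that $(|s\cap U_h|,\,h\in\cH)$ is an element of $\cK_j$ plus a unit vector. With probability at least $1-n\epsilon$, for every $h$ all the draws from $P_h$ fall in $U_h$. Hence $p_j(\cS_j)\geq1-e^{-c_1(n-1)}-ne^{-n}$. Samples from two different families have different sizes in at least $c_1(n-1)-2$ strata. This gives (ii), with $c=\min(c_1,1)/2$ and $n$ large.

Consider $t$ distinct units, of which $t_h$ are in $U_h$. With $(x)_t=x(x-1)\cdots(x-t+1)$, their joint inclusion probability is
\[
E\Big\{\prod_h(n_h)_{t_h}\Big\}\Big/\prod_h(|U_h|)_{t_h}.
\]
The product $\prod_h(n_h)_{t_h}$ counts the ordered $t$-tuples of distinct draws which fall in prescribed sets $U_h$. Its expectation given $K$ is thus a polynomial in $K$ of degree at most $t$, and (iii) follows from Theorem \ref{theo:alloc}(iii). \qed

\subsection{Proofs of Corollaries \ref{cor:far}--\ref{cor:limit}}

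\begin{proof}[Proof of Corollary \ref{cor:far}]
Let $f=\mathrm{dist}(\cdot,\cS_1)$ and $t=E\{f(S')\}$. Integrating \eqref{eq:PP} for $f$ and for $-f$ gives $E|f(S')-t|\leq6\sqrt n$. By \eqref{eq:bimodal}, $E|f(S)-t|\geq(1-e^{-cn})cn/2$. The result follows for large $n$, since $\mathrm{dist}(S,S')\geq|f(S)-t|-|f(S')-t|$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:HT}]
Let $\mathcal{Y}$ consist of the indicator variables of the samples $s\in\cS_1$. For such a variable, $t_y=n$ and $\hat t_{y\pi}=(N/n)|S\cap s|$. The maximum is therefore equal to $1-n/N-\mathrm{dist}(S,\cS_1)/(2n)$, and \eqref{eq:bimodal} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
Partition $[0,1]$ into $J$ consecutive intervals of length $1/J$, and give to $p_j$ the mass of the $j$-th interval under $\nu$. The statistic
\[
f_n(s)=\min_{1\leq j\leq J}\{cnj/J+\mathrm{dist}(s,\cS_j)\}
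\]
is $1$-Lipschitz, and by Theorem \ref{theo:main}(ii) it is equal to $cnj/J$ on $\cS_j$. Since $p_j(\cS_j)\geq1-e^{-cn}$ and $J\to\infty$, the result follows.
\end{proof}

\subsection{Proof of Theorem \ref{theo:random}}

Fix an integer $m\geq(40/c_1)^2$, and apply Theorem \ref{theo:alloc} with $n=\lfloor N/m\rfloor$. There are at most $n$ strata, so we can partition the $N$ units into sets $U_h$ of size at least $m$. Let $P_h=\mathrm{Unif}(U_h)$, let $K$ have distribution $(\mu_1+\mu_2)/2$, and let $S$ be the set of the distinct units drawn. Each indicator $I_k=\min(Y_k,1)$ is a non-decreasing function of $Y_k$, so the design is NA.

Given $K$, we have $|S\cap U_h|\neq K_h$ with probability at most $\min(1,K_h^2/m)\leq K_h/\sqrt m$. The expected number of such strata is at most $n/\sqrt m\leq c_1n/40$. By Markov's inequality, their number exceeds $c_1n/4$ with probability at most $1/10$.

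For $j=1,2$, let $\cS_j$ be the family of the samples whose vector of stratum sizes differs from some element of $\cK_j$ in at most $c_1n/4$ coordinates. Then $Pr(S\in\cS_j)\geq(0.9-e^{-c_1n})/2\geq1/3$ for large $N$, and the two families are at distance at least $c_1n/2$. The statistic $f=\mathrm{dist}(\cdot,\cS_1)$ has the required properties, with $c_2=c_1/(4m)$. \qed

\end{document}
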